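# Tight Approximation Thresholds for 2-Stage Stochastic Scheduling with a Retention Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 2-stage stochastic scheduling problem of Shmoys and Sozio, each user is either deferred, for a sure profit, or retained, to compete for a machine once a random scenario is revealed. Their $(2+\epsilon)$-approximation algorithm is free to retain any set of users. We ask what can be achieved when at most $k$ users may be retained or, more generally, when the retained users must obey a knapsack constraint.

For one machine, and for unrelated machines, the approximation threshold is exactly 2. We give a randomized $(2+\epsilon)$-approximation algorithm, and show that a ratio of $2-\epsilon$ is $\mathcal{NP}$-hard, even if every user has one fixed interval and a scenario only says who is active. For $m$ identical machines, when each user requests at most one interval in each scenario (and the interval may depend on the scenario), we determine the threshold for every $m$. It is given by Erlang's loss formula, and equals $2,\ 5/3,\ 26/17,\dots$ for $m=1,2,3,\dots$.

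The algorithms work in the polynomial scenario model, and in the black box model with a polynomially bounded inflation factor. Apart from an $\epsilon$ fraction of the optimum, they lose these factors only on the second-stage profit. A guarantee of this form cannot be improved even when there is no budget, unless $\mathcal{NP}=\mathcal{RP}$.

## 1 Introduction

The manager of a communication channel has $n$ prospective users, but can keep accounts open for only $k$ of them. Every other user must be deferred to another provider, which earns the manager a known fee. After this choice is made, a random scenario determines which users want service, for how long, and within which time windows. The manager then schedules as profitable a subset of the retained users as possible, and wishes to maximize the expected profit from the two stages together. When $k=n$, this is the *2-stage stochastic* $1|r_j|\sum w_jU_j$ of Shmoys & Sozio [21]. We shall allow users to have different sizes, with a bound on the total size retained, and call this the *budgeted* problem. (Throughout, a $\rho$-approximation algorithm runs in polynomial time, may be randomized, always respects the budget, and earns at least a $1/\rho$ fraction of the optimum in expectation.)

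For the deterministic problem, ratio $2+\epsilon$ was obtained by Bar-Noy, Bar-Yehuda, Freund, Naor, & Schieber [5] and by Berman & DasGupta [8]. For equal profits, Cherniavskii et al. [10] have recently reached $12/11+\epsilon$. Shmoys & Sozio showed that the ratio $2+\epsilon$ survives the addition of a first stage. They compute dual variables as though everyone were retained, and defer a user whose expected dual value is below the fee. This rule has no way to enforce a budget. Nor is it clear that the ratio ought to survive a budget, since the manager must then give up valuable users, and one expects this loss to compound with the loss from scheduling.

We show that choosing the users costs a factor of 2 on its own, even when scheduling them is trivial, and yet that the two tasks together cost no more than 2. On $m$ identical machines, the corresponding fraction of the optimum is

$$\alpha_m=1-\frac{m^m/m!}{\sum_{i=0}^m m^i/i!},\qquad \alpha_1=\tfrac12,\quad \alpha_2=\tfrac35,\quad \alpha_3=\tfrac{17}{26}.$$

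This is the fraction of calls accepted by an Erlang loss system with $m$ lines and offered load $m$. We attain $\alpha_m-\epsilon$ when requests are *rigid*, meaning that each user asks for at most one interval in each scenario, and we prove that $\alpha_m+\epsilon$ is $\mathcal{NP}$-hard for such inputs. With arbitrary windows we attain $\gamma_m-\epsilon$, where $\gamma_m=1-(m/(m+1))^m$ is the classical deterministic bound [5, 6, 8]. Since $\gamma_1=\alpha_1$, this settles one machine. For arbitrary windows on $m\ge2$ identical machines, we leave open the gap between $\gamma_m$ and $\alpha_m$.

First-stage budgets appear in the service-provision problem of Dye, Stougie, & Tomasgard [11], and in the 2-stage submodular maximization of Balkanski et al. [4]. We know of no earlier treatment for interval scheduling. Feige's theorem on maximum coverage [12] gives a lower bound of $e/(e-1)$, by letting all users request the same slot. The matching algorithms for submodular functions do not apply, since two short requests may together displace a long one when neither can do so alone.

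Our algorithms retain users independently at random, and so we must bound the profit that can be scheduled from a random set. This is the viewpoint of contention resolution [9], which Pollner, Saberi, & Wikum [18] have applied to 2-stage matching. For independent requests that each arrive at a single time, Rusmevichientong, Sumida, & Topaloglu [20] and Baek & Ma [3] obtain a fraction $1/2$ by means of probability-weighted prices; the latter obtain $1/4$ under an additional matroid constraint. In our setting a user has many possible intervals, which are all present or all absent, and only one may be used. We put such prices into the stack algorithm of [5, 8], and a coupling argument shows that $1/2$ is still attainable.

Erlang's formula was used for performance guarantees by Levi & Radovanović [16]. Aminian, Niazadeh, & Nuti [1] obtain $\alpha_m$ for stationary online contention resolution, and report the same bound for reusable resources with non-homogeneous Poisson arrivals. The first step of our analysis of rigid requests is a version of their stationarity argument.

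To find the retention probabilities, we use the dual prices as gradients in Zinkevich's method [23], and handle the knapsack constraint by partial enumeration as in [9, 15]. If some feasible solution earns $P$ in the first stage and $W$ in the second, then on one machine we earn essentially $P+W/2$, compared with the $(P+W)/2$ proved in [21]. Guarantees that preserve a linear term in this way are familiar from submodular maximization [22].

Our hardness proofs start from label cover. As in the reductions for coverage problems [7, 12], consistent labels produce coordinated requests, and inconsistent labels produce independent ones. Since our objective is not a coverage function, we must also show that nothing is gained by spending the budget unevenly. We use the concavity of Erlang's carried load in one reduction. In the other we use tuples of vertices, in the spirit of Moshkovitz's fortification [17].

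## 2 Formulation: retention budgets & dual prices

Let $\mathcal N=\{1,\dots,n\}$ be the set of users. User $j$ has a deferral profit $p_j\ge0$ and a size $a_j\ge0$. A retained set $R\subseteq\mathcal N$ is *feasible* if $a(R)\le B$, where $a(R)=\sum_{j\in R}a_j$; we use the same notation for other vectors. Users larger than $B$ must be deferred, so we assume that there are none. A *cardinality budget* is one with all $a_j=1$.

A scenario $S$ gives each user a set $A_j(S)$ of *instances*. An instance $I$ is a nonempty interval of integer time slots, with last slot $f(I)$ and profit $w(I)\ge0$. The set $A_j(S)$ is presented as a list of windows. Each window has a release date, deadline, length and profit, written in binary, and stands for all of its integer placements. The input is *rigid* if $|A_j(S)|\le1$ for all $j$ and $S$. Let $\hat w_j(S)$ be the largest profit in $A_j(S)$, or 0 if this set is empty.

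A *schedule* of $R$ on $m$ identical machines selects at most one instance for each user in $R$, so that no slot is used more than $m$ times. Unrelated machines are covered by the case $m=1$, since their time lines can be laid end to end. Let $F_S(R)$ be the largest profit of a schedule of $R$, and put

$$P(R)=\sum_{j\notin R}p_j,\qquad W(R)=E_S[F_S(R)],\qquad \mathrm{OPT}=\max_{a(R)\le B}\big(P(R)+W(R)\big).$$

By considering $R=\emptyset$ and $R=\{j\}$, we see that $p(\mathcal N)\le \mathrm{OPT}$ and $E[\hat w_j(S)]\le\mathrm{OPT}$.

In the *polynomial scenario model*, the scenarios and their probabilities are listed in the input. In the *black box model*, we can only draw independent samples. There we assume, as in [21], a known inflation factor $\lambda\ge1$ with $\hat w_j(S)\le\lambda p_j$ for all $j$ and $S$. Running times may depend polynomially on $\lambda$ and $m$.

For $z\in[0,1]^n$, we write $R\sim z$ when $R$ contains each $j$ independently with probability $z_j$. The first stage will use the second only through the following notion.

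**Definition 1.** An *$\alpha$-pricing* is a deterministic polynomial-time algorithm that, given $S$ and $z$, computes numbers $u_0\ge0$ and $u_j\in[0,2\hat w_j(S)]$, $j\in\mathcal N$, together with a polynomial-time rule for scheduling any set $R$. Writing $\mathrm{ALG}_S(R)$ for the profit of this rule, and $u\cdot z=\sum_{j\in\mathcal N}u_jz_j$, we require that

$$F_S(R)\le u_0+u(R)\qquad\text{for every }R\subseteq\mathcal N,\tag{1}$$

$$E_{R\sim z}[\mathrm{ALG}_S(R)]\ge\alpha\,(u_0+u\cdot z).\tag{2}$$

## 3 A second-stage algorithm for arbitrary time windows

We first describe the procedure for one machine. It differs from the procedure of [5] used in [21] in one essential respect: an instance of user $j$ raises the price of time by only $z_j$ times the amount by which it raises $u_j$. The intuition is that a user who is unlikely to be retained should do little to discourage others from using the machine. Only the popping phase looks at $R$.

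**Algorithm 1** Pricing and scheduling in scenario $S$, given $z$ and $0<\epsilon\le1/2$

```
 1: set all u_j and v_t to 0, and start with an empty stack
 2: while some I in some A_j(S) has u_j + v(I) < (1 − ε) w(I) do
 3:     choose such an I with f(I) smallest, and push it
 4:     δ ← w(I) − u_j − v(I)
 5:     u_j ← u_j + δ
 6:     v_f(I) ← v_f(I) + z_j δ
 7: while the stack is not empty do
 8:     pop an instance I, and let j be its user
 9:     schedule I if j ∈ R, j is not yet scheduled,
            and I overlaps no scheduled instance
```

Call an instance *uncovered* if it satisfies the test in line 2. Prices only rise, so instances are pushed in nondecreasing order of $f(I)$. After a push, $u_j\le w(I)$, and hence $u_j\le\hat w_j(S)$ throughout.

The running time is polynomial, by the argument of [5, 8]. A push from a window of profit $w$ requires $u_j<w$ and raises $u_j$ by more than $\epsilon w$, so each window causes at most $\lceil1/\epsilon\rceil$ pushes. Thus $v$ has polynomial support. As $I$ slides through a window, $v(I)$ changes only polynomially many times, which lets us find the earliest uncovered instance.

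Let $I_1,I_2,\dots$ be the instances in the order pushed. Let $j_i$ be the user of $I_i$, let $\delta_i$ be its increment, and put $\Delta=\sum_i z_{j_i}\delta_i$.

**Lemma 1.** *If $R\sim z$, then the expected profit of Algorithm 1 is at least $\Delta$.*

*Proof.* By line 4, for each $k$,

$$w(I_k)=\sum_{i\le k:\ j_i=j_k}\delta_i\ +\sum_{i<k:\ f(I_i)\in I_k}z_{j_i}\delta_i .$$

Let $X_i$ indicate that some scheduled $I_k$ with $k\ge i$ belongs to $j_i$. Let $Y_i$ indicate that some scheduled $I_k$ with $k>i$ contains $f(I_i)$. Summing over the scheduled instances, we find that the profit equals $\sum_i\delta_i(X_i+z_{j_i}Y_i)$. The stack does not depend on $R$, so it suffices to prove that

$$E[X_i+z_jY_i]\ge z_j,\qquad\text{where } j=j_i.\tag{3}$$

Condition on $R\setminus\{j\}$, and compare the run in which $j\in R$ with the run in which $j\notin R$. The first has probability $z_j$, so (3) holds if $X_i=1$ in that run.

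Otherwise, the first run schedules no instance of $j$ up to and including the time at which $I_i$ is popped. The two runs therefore make the same decisions up to that time. The first run can have rejected $I_i$ only because it overlaps a scheduled $I_k$ with $k>i$. Since $f(I_k)\ge f(I_i)$, this $I_k$ contains $f(I_i)$. Hence $Y_i=1$ in *both* runs, and (3) holds again. ∎

**Lemma 2.** *For $m$ identical machines and arbitrary windows, there is a $(1-\epsilon)\gamma_m$-pricing.*

*Proof.* Lay $m$ copies of the time line end to end, give each user a copy of each of its instances on each line, and run Algorithm 1. The result is a schedule on $m$ machines.

Let $\Delta_r$ be the part of $\Delta$ due to pushes on line $r$; this is also the total of $v$ on that line. Put $\Delta_{\le r}=\Delta_1+\dots+\Delta_r$. Let $u^{(r)}$ be the vector $u$ at the first moment when lines $1,\dots,r$ have no uncovered instance, so that $u^{(r)}\cdot z=\Delta_{\le r}$.

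Take any $m$-machine schedule of any set $R$, and consider the copies of its instances on line $r$. Each is covered at that moment, and each slot lies in at most $m$ of them. Hence

$$(1-\epsilon)F_S(R)\le u^{(r)}(R)+m\Delta_r .$$

Choose the $r$ that minimizes $\Delta_{\le r}+m\Delta_r$, and call the minimum $D$. We output $u=u^{(r)}/(1-\epsilon)$ and $u_0=m\Delta_r/(1-\epsilon)$. Then $u_j\le2\hat w_j(S)$, inequality (1) holds, and $u_0+u\cdot z=D/(1-\epsilon)$.

For every $r$ we have $D-\Delta_{\le r}\le m\Delta_r$, which rearranges to

$$D-\Delta_{\le r}\le\frac m{m+1}\,(D-\Delta_{\le r-1}).$$

Iterating gives $\Delta\ge\gamma_mD$, and (2) follows from Lemma 1. ∎

## 4 A second-stage algorithm for rigid requests

Fix a rigid scenario. Users without a request receive price 0 and are ignored. Let user $j$ request the interval $I_j$, with profit $w_j$. For $c\ge0$, define

$$\Phi(c)=\max\Big\{\sum_jw_jy_j\ :\ 0\le y\le c,\quad \sum_{j:\,t\in I_j}y_j\le m\ \text{ for all slots } t\Big\}.\tag{4}$$

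Only the slots at which an interval starts need a constraint. The function $\Phi$ is concave and nondecreasing. The constraint matrix has the consecutive ones property, and so is totally unimodular. Thus, for integral $c$, the value $\Phi(c)$ is the best profit obtainable from $c_j$ copies of each $I_j$. In particular, an optimal schedule of any $R$ can be found in polynomial time, and this is our scheduling rule.

For the prices, we solve the dual of (4) at $c=z$:

$$\min\Big\{\sum_jz_ju_j+m\sum_tv_t\ :\ u_j+v(I_j)\ge w_j\ \text{ for all } j,\quad u,v\ge0\Big\}.$$

We may take $u_j\le w_j$, and we set $u_0=m\sum_tv_t$.

**Lemma 3.** *For rigid inputs on $m$ identical machines, this is an $\alpha_m$-pricing.*

*Proof.* Weak duality gives (1), and strong duality gives $u_0+u\cdot z=\Phi(z)$. Let $y$ attain $\Phi(z)$. We must show that $E_{R\sim z}[F_S(R)]\ge\alpha_m\sum_jw_jy_j$. We first prove this for a Poisson number of copies of each request.

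For a set $J$ of users with $y(J)\le m$, take independent Poisson variables $Y_j$ of mean $y_j$, $j\in J$, and a further one, $Y_0$, of mean $m-y(J)$. Their sum $Y$ is Poisson of mean $m$. Let $\pi_J$ be the law of $(Y_j)_{j\in J}$ conditioned on $Y\le m$. These laws have three properties.

(i) If $J'\subseteq J$, then the marginal of $\pi_J$ on $J'$ is $\pi_{J'}$. To see this, merge the omitted variables into $Y_0$.

(ii) Coordinate $j$ has mean $y_j\Pr[Y\le m-1]/\Pr[Y\le m]=\alpha_my_j$. This follows from $i\Pr[Y_j=i]=y_j\Pr[Y_j=i-1]$.

(iii) Given the other coordinates, coordinate $j$ is stochastically dominated by a Poisson variable of mean $y_j$. Indeed, if we condition on $Y_0$ as well, it is such a variable conditioned not to exceed some bound.

Number the users in order of starting slot, and let $J_j$ consist of those $i\le j$ for which $I_i$ contains the first slot of $I_j$. Then $y(J_j)\le m$ and $J_j\setminus\{j\}\subseteq J_{j-1}$, where $J_0=\emptyset$.

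We construct random integers $X_1,X_2,\dots$ so that $(X_i)_{i\in J_j}$ has law $\pi_{J_j}$ for every $j$. By (i) and induction, the coordinates in $J_j\setminus\{j\}$ already have the right joint law. Draw $X_j$ from its conditional law given these coordinates, by applying the quantile function to a fresh uniform random number. Apply the quantile function of the Poisson law of mean $y_j$ to the same number, and call the result $Q_j$.

The $Q_j$ are independent, and $X_j\le Q_j$ by (iii). The users whose intervals contain a given slot all belong to $J_j$, where $j$ is the last of them, so their $X_i$ sum to at most $m$. Hence $X$ is feasible for $\Phi(Q)$, and (ii) gives

$$E[\Phi(Q)]\ge\alpha_m\sum_jw_jy_j .$$

Now fix every coordinate except the $j$th, and let $\varphi$ be the resulting function of one variable. By concavity, $\varphi(i)\le\varphi(0)+i(\varphi(1)-\varphi(0))$ for all integers $i\ge0$. Since $y_j\le z_j$ and $\varphi(1)\ge\varphi(0)$,

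$$E[\varphi(Q_j)]\le(1-z_j)\varphi(0)+z_j\varphi(1).$$

We may therefore replace the $Q_j$, one at a time, by independent Bernoulli variables of mean $z_j$, without decreasing the expectation of $\Phi$. This proves (2). ∎

## 5 An algorithm for the polynomial scenario and black box models

Suppose that we have an $\alpha$-pricing with $1/4\le\alpha\le1$. Let $1/\epsilon\ge8$ be an integer, and put $\alpha'=\alpha-2\epsilon$.

For each feasible set $K$ of at most $\epsilon^{-4}$ users, put $B_K=B-a(K)$. Let $Z_K$ be the set of all $z\in[0,1]^n$ such that

- $z_j=1$ for $j\in K$;
- $z_j=0$ for each $j\notin K$ with $a_j>\epsilon^3B_K$;
- $\sum_{j\notin K}a_jz_j\le(1-\epsilon)B_K$.

The *policy of $z$* draws $R\sim z$. If $R$ is feasible, the policy retains $R$, and in the second stage it uses the scheduling rule for $(S,z)$. Otherwise it defers everyone.

With the prices computed for $(S,z)$, define

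$$\ell_{S,z}(x)=\sum_jp_j(1-x_j)+\alpha'(u_0+u\cdot x),\qquad G(z)=E_S[\ell_{S,z}(z)].$$

We shall see that $G(z)$ is a lower bound on the profit of the policy. We do not need $G$ to be concave. What matters is that each affine function $\ell_{S,z}$ is large at one common point, so that gradient ascent must visit a good $z$.

In the black box model, let $M=\lambda p(\mathcal N)$. In the polynomial scenario model, let $M=\max_j\max\{p_j,E[\hat w_j(S)]\}$, and read $\lambda$ as 1. In both cases $M\le\lambda\,\mathrm{OPT}$. We assume that $M>0$, since otherwise $\mathrm{OPT}=0$. Put $T=\lceil3n\lambda/\epsilon\rceil^2$ and $\tau=1/(M\sqrt T)$.

**Algorithm 2** The first stage

```
 1: for each feasible K with |K| ≤ 1/ε^4 do
 2:     z^1 ← the indicator vector of K
 3:     for i = 1, ..., T do
 4:         record z^i as a candidate
 5:         ℓ_i ← ℓ_{S,z^i} for a fresh sample S    (black box), or
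                  its expectation over S            (polynomial scenarios)
 6:         project z^i + τ ∇ℓ_i onto Z_K, and round each coordinate
                down to a multiple of 1/(2T), to obtain z^(i+1)
 7: evaluate G at every candidate, and follow the policy of the best one
```

In the black box model, line 7 uses averages over $\lceil N\lambda^2/\epsilon^2\rceil$ fresh samples, where $N$ is the number of candidates. The projection is Euclidean, and the rounding keeps the iterates in $Z_K$ and of polynomial length. For fixed $\epsilon$, the running time is polynomial.

**Theorem 1.** *Let $\alpha=1/2$ for one machine or unrelated machines, $\alpha=\gamma_m$ for $m$ identical machines, or $\alpha=\alpha_m$ for rigid inputs on $m$ identical machines. For each fixed $\epsilon>0$, there is a randomized polynomial-time algorithm for the budgeted problem that always respects the budget, and whose expected profit is at least*

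$$P(R^*)+\alpha W(R^*)-\epsilon\,\mathrm{OPT}$$

*for every feasible $R^*$. In particular, it earns at least $(\alpha-\epsilon)\mathrm{OPT}$. This holds in the polynomial scenario model, and also in the black box model with running time polynomial in the inflation factor.*

*Proof.* We show that, with an $\alpha$-pricing, Algorithm 2 earns at least $P(R^*)+\alpha W(R^*)-7\epsilon\,\mathrm{OPT}$. The theorem then follows from Lemmas 2 and 3, after rescaling $\epsilon$.

*The policy of $z\in Z_K$ earns at least $G(z)$.* Let $\mathcal O$ be the event that $a(R)>B$. It is impossible if $B_K=0$, so suppose that $B_K>0$. For any $j$, the size of $R\setminus(K\cup\{j\})$ has mean at most $(1-\epsilon)B_K$ and variance at most $\epsilon^3B_K^2$. If $j\in R\setminus K$, it adds at most $\epsilon^3B_K$. By Chebyshev's inequality, $\Pr[\mathcal O]$ and $\Pr[\mathcal O\mid j\in R]$ (when $z_j>0$) are both at most $\epsilon^3/(\epsilon-\epsilon^3)^2\le2\epsilon$. By (1),

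$$E[\mathrm{ALG}_S(R)\mathbf 1_{\mathcal O}]\le E[(u_0+u(R))\mathbf 1_{\mathcal O}]\le2\epsilon(u_0+u\cdot z).$$

Together with (2), this shows that the expected second-stage profit in scenario $S$ is at least $\alpha'(u_0+u\cdot z)$. Each user $j$ is deferred with probability at least $1-z_j$, which proves the claim.

*A common good point.* Fix an optimal schedule of $R^*$ in each scenario, and call the expected profit of a user in these schedules its *contribution*. Let $K$ consist of the $\epsilon^{-4}$ largest contributors, or all of $R^*$ if there are fewer. Obtain $R'$ from $R^*$ by deleting the users outside $K$ of size greater than $\epsilon^3B_K$. There are at most $\epsilon^{-3}$ of these, and each contributes at most $\epsilon^4W(R^*)$. Hence $W(R')\ge(1-\epsilon)W(R^*)$.

Let $z^*$ equal 1 on $K$, $1-\epsilon$ on $R'\setminus K$, and 0 elsewhere. Then $z^*\in Z_K$. By (1), any prices for $S$ satisfy $u_0+u\cdot z^*\ge(1-\epsilon)F_S(R')$. Thus, for every $z$,

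$$E_S[\ell_{S,z}(z^*)]\ge P(R^*)+\alpha'(1-\epsilon)^2W(R^*)\ge P(R^*)+(\alpha-4\epsilon)W(R^*).\tag{5}$$

*The iterates for this $K$.* Each coordinate of $\nabla\ell_i$ has absolute value at most $2M$. Projection does not increase the distance to $z^*$, and rounding increases its square by at most $n/T$. Therefore

$$\|z^{i+1}-z^*\|^2\le\|z^i-z^*\|^2-2\tau\big(\ell_i(z^*)-\ell_i(z^i)\big)+\frac{4n}T+\frac nT .$$

Summing over $i$, and using $\|z^1-z^*\|^2\le n$, we obtain

$$\frac1T\sum_{i=1}^T\big(\ell_i(z^*)-\ell_i(z^i)\big)\le\frac{3nM}{\sqrt T}\le\epsilon\,\mathrm{OPT}.\tag{6}$$

The sample in step $i$ is independent of $z^i$, so $E[\ell_i(z^i)]=E[G(z^i)]$, and (5) bounds $E[\ell_i(z^*)]$. By (6), the largest value of $G$ at a candidate has expectation at least $P(R^*)+\alpha W(R^*)-5\epsilon\,\mathrm{OPT}$.

*The final choice.* In the polynomial scenario model, line 7 is exact. In the black box model, (2) gives $0\le\ell_{S,z}(z)\le p(\mathcal N)+F_S(\mathcal N)\le2M$. Each estimate is therefore unbiased, with variance at most $(\epsilon\,\mathrm{OPT})^2/N$. The largest error is at most the square root of the sum of the $N$ squared errors, so its expectation is at most $\epsilon\,\mathrm{OPT}$. Choosing by the estimates loses at most twice this amount. ∎

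## 6 Matching $\mathcal{NP}$-hardness of approximation results

A *label cover* input is a bipartite multigraph with sides $\mathcal X$ and $\mathcal Y$, regular on each side, with a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling gives labels from $\Sigma$ to $\mathcal X$ and labels from $\Gamma$ to $\mathcal Y$. It satisfies $e=(x,y)$ if $\pi_e$ maps the label of $x$ to the label of $y$.

We use the following standard consequence of the PCP and parallel repetition theorems [2, 19] (see [12] for regularity). *For every $\eta>0$, there are finite sets $\Sigma,\Gamma$ for which it is $\mathcal{NP}$-hard to distinguish YES inputs, where some labeling satisfies every edge, from NO inputs, where every labeling satisfies at most an $\eta$ fraction of the edges.* By taking disjoint copies, we may assume that $|\mathcal X|$ exceeds any given constant.

Both reductions use the same construction, with constants $d\ge2$ and $h$. A *block* is a tuple $b\in\mathcal X^d$, and $k=|\mathcal X|^d$ is the number of blocks. Block $b$ contains one user $(b,\sigma)$ for each $\sigma\in\Sigma^d$.

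A *probe* at $y\in\mathcal Y$ consists of a uniform edge $e=(x,y)$ at $y$, a uniform index $i\in\{1,\dots,d\}$, and a uniform block $b$ subject to $b_i=x$. It gives each user $(b,\sigma)$ of that block the *color* $\pi_e(\sigma_i)$. An *experiment* chooses $y$ uniformly and makes $h$ independent probes at $y$. It is *degenerate* if two probes have the same block, which has probability at most $h^2/|\mathcal X|$.

For a YES input, let $R^*$ contain the one user in each block whose $\sigma$ agrees with a fixed satisfying labeling. Then $|R^*|=k$, and in every experiment the probed users of $R^*$ all have the same color, namely the label of $y$.

For NO inputs we need to consider an arbitrary set $R$ of these users. Put $\beta=|R|/k$, and let $r(b)$ be the number of users of $R$ in block $b$. Given $L\ge1$, call a probe *heavy* if its block has $r(b)>L$. Two probes *clash* if neither is heavy and there is a color that each of them gives to some user of $R$.

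**Lemma 4.** *For a NO input and any $R$, the following hold in a random experiment.*

*(a) The block of a given probe has $E[r(b)]=\beta$, so the probe is heavy with probability at most $\beta/L$.*

*(b) Two given probes clash with probability at most $L^2\eta$.*

*(c) If $\mu_y=E[r(b)\mathbf 1_{r(b)\le L}\mid y]$, then $E[(\mu_y-\beta)^+]\le L/\sqrt d$.*

*Proof.* By regularity, the edge and the block of a probe are each uniformly distributed. This and Markov's inequality give (a).

For (b), label the vertices independently at random as follows. For $x\in\mathcal X$, choose a uniform index $i$, a uniform block with $b_i=x$, and a uniform user $(b,\sigma)$ of $R$ in that block; use the label $\sigma_i$. For $y\in\mathcal Y$, make a probe at $y$, and use the color of a uniform user of $R$ in its block. If a block contains no user of $R$, use any label.

Now take a uniform edge $e=(x,y)$. The edge $e$ with the choices $(i,b)$ made for $x$, and the probe made for $y$, form two independent probes at a uniform $y$. If they clash, then $e$ is satisfied with probability at least $1/L^2$. The overall probability that $e$ is satisfied is at most $\eta$, which proves (b).

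For (c), let $\bar r(b)=r(b)\mathbf 1_{r(b)\le L}$, and let $\mu\le\beta$ be its mean over a uniform block. Put $g_i(x)=E[\bar r(b)\mid b_i=x]-\mu$. The variables $g_i(b_i)$ are orthogonal, and $E[(\bar r-\mu)g_i(b_i)]=E[g_i^2]$. Bessel's inequality gives $\sum_iE[g_i^2]\le L^2$. Now $\mu_y-\mu$ is the average of $g_i(x)$ over a uniform index $i$ and a uniform edge $(x,y)$ at $y$. By Jensen's inequality, $E[(\mu_y-\mu)^2]\le L^2/d$, and (c) follows. ∎

All inputs constructed below are rigid and have polynomially many scenarios, so the value of any $R$ can be computed in polynomial time. Consequently, a randomized algorithm that beats one of the gaps below would imply $\mathcal{NP}=\mathcal{RP}$.

The first reduction sets many short requests against one long request. A good retained set makes the short requests arrive together in a few scenarios, which leaves the machine free for the long request in all the others.

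**Theorem 2.** *For every $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate the budgeted problem on one machine within a factor $2-\epsilon$, in the polynomial scenario model. This holds with a cardinality budget and zero deferral profits, even if each user has one fixed interval and profit, and a scenario only specifies the set of active users.*

*Proof.* Let $\kappa$ be a large integer. Give each block its own time slot; every user in the block requests that slot, with profit $\kappa/h$. Add one *long* user, who requests all $k$ slots, has profit 1, and is always active. The budget is $k+1$.

To generate a scenario, run an experiment, and switch each color of $\Gamma$ on independently with probability $1/\kappa$. If the experiment is not degenerate, activate those users in the probed blocks whose colors are on. If it is degenerate, only the long user is active.

For a YES input, retain $R^*$ and the long user. In a nondegenerate experiment we earn $\kappa$ with probability $1/\kappa$, and 1 otherwise. Hence

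$$\mathrm{OPT}\ge(1-h^2/|\mathcal X|)(2-1/\kappa).\tag{7}$$

For a NO input, let $R$ be the set of retained users other than the long one, so that $\beta\le1+1/k\le2$. Let $Z_i$ indicate that probe $i$ is not heavy and gives some user of $R$ a color that is on. Let $\bar Z$ be the average of the $Z_i$, and let $\theta$ be the fraction of heavy probes. At most one user per block can be scheduled, so the profit is at most $\max\{1,\kappa(\theta+\bar Z)\}$.

Put $\zeta_y=E[Z_i\mid y]$; a union bound gives $\zeta_y\le\mu_y/\kappa$. Conditioned on two probes that do not clash, their indicators are independent, since either one of them is zero or they depend on disjoint sets of colors. The probes themselves are independent given $y$. So, by Lemma 4(b), $E[(Z_i-\zeta_y)(Z_{i'}-\zeta_y)]\le L^2\eta$ for $i\ne i'$, and

$$E[(\bar Z-\zeta_y)^2]\le 1/h+L^2\eta .$$

Moreover,

$$\max\{1,\kappa(\theta+\bar Z)\}\le1+\frac1k+\kappa\theta+(\mu_y-\beta)^++\kappa|\bar Z-\zeta_y| .$$

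Taking expectations and applying Lemma 4, we obtain

$$\mathrm{OPT}\le1+\frac1k+\frac{2\kappa}L+\frac L{\sqrt d}+\kappa\sqrt{1/h+L^2\eta}.\tag{8}$$

Choose $\kappa$, then $L$, then $d$, $h$ and $1/\eta$, and finally $|\mathcal X|$, all sufficiently large. Then (7) is arbitrarily close to 2, and (8) is arbitrarily close to 1. ∎

For $m$ machines we use two facts about the Erlang loss system, which has $m$ servers and Poisson arrivals, and accepts an arrival exactly when a server is free. Define

$$C(\nu)=\nu\Big(1-\frac{\nu^m/m!}{\sum_{i=0}^m\nu^i/i!}\Big),\qquad\text{so that } C(m)=m\alpha_m .$$

First, with arrival rate $\nu$ and constant service time $s$, the stationary system accepts customers at rate $C(\nu s)/s$ (see [14]). Second, $C$ is concave [13]. Note also that $C(\nu)$ and $\nu C'(\nu)$ are the mean and variance of a Poisson variable of mean $\nu$ conditioned to be at most $m$. Hence $C\le m$ and $C'>0$.

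Fix an integer $H\ge2$. A *random interval* has length $H$ and a starting slot that is uniform in $\{0,\dots,H^2-1\}$.

**Lemma 5.** *Among $q$ independent random intervals, the expected maximum number that can be scheduled on $m$ machines is at most*

$$\Psi(q)=H\,C(q/H)+3m+\sqrt q .$$

*Proof.* Generate each starting slot as $\lfloor Hx\rfloor$, with $x$ uniform in $[0,H)$, and put $s=1-1/H$. The points $x_1<\dots<x_r$ of a schedulable set satisfy $x_{i+m}\ge x_i+s$, since otherwise $m+1$ of the intervals share a slot. Call a set of points with this property *spread*.

Adding or deleting a point changes the largest size of a spread subset by at most 1. So replacing the $q$ points by a Poisson process of rate $\nu=q/H$ changes its expectation by at most $\sqrt q$.

Feed this process to a stationary loss system with service time $s$, and let $t_1<t_2<\cdots$ be the points accepted in $[0,H)$. We claim that, for any spread subset and $1\le i\le r-m$, the point $t_i$ exists and $t_i\le x_{i+m}$. Suppose that this holds for smaller indices, and that fewer than $i$ points are accepted in $[0,x_{i+m})$. At time $x_{i+m}\ge x_i+s$, all customers who arrived before time 0 have left. So has each $t_{i'}$ with $i'\le i-m$, because $t_{i'}\le x_i$. At most $m-1$ servers are busy, and hence $x_{i+m}$ is accepted. This proves the claim.

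The expected size of a largest spread subset of the Poisson process is therefore at most

$$m+\frac{H\,C(\nu s)}{s}\le m+HC(\nu)+\frac{H}{H-1}\,C(\nu)\le HC(\nu)+3m. \qquad ∎$$

**Theorem 3.** *Fix $m\ge1$ and $\alpha>\alpha_m$. Consider rigid inputs on $m$ identical machines in the polynomial scenario model, where all requests have the same length and profit, and their positions may depend on the scenario.*

*(a) With a cardinality budget and zero deferral profits, it is $\mathcal{NP}$-hard to earn $\alpha\cdot\mathrm{OPT}$.*

*(b) With no budget, there is an $\epsilon'>0$ for which it is $\mathcal{NP}$-hard to earn $\max_R\big(P(R)+\alpha W(R)\big)-\epsilon'\,\mathrm{OPT}$.*

*Proof.* Take $d=2$ and $h=mH$. To generate a scenario, run an experiment, and draw an independent uniform shift $\theta_\chi\in\{0,\dots,H^2-1\}$ for each color $\chi$. A user who receives color $\chi$ from probe $i$ requests the interval of length $H$ starting at slot

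$$(\theta_\chi+iH)\bmod H^2,$$

with profit $1/h$. No other user makes a request, and in a degenerate experiment nobody does. A machine can hold at most $H$ of these intervals, so $F_S\le1$ always.

For a YES input and a nondegenerate experiment, the probed users of $R^*$ share one shift. They request $H$ disjoint intervals, each exactly $m$ times, and so all of them can be scheduled. Hence $W(R^*)\ge1-h^2/|\mathcal X|$.

For a NO input, consider any $R$. Let $q$ be the sum of $r(b)$ over the $h$ probes, so that $E[q]=\beta h$. Condition on a nondegenerate experiment with no heavy probe and no clash, and group the $q$ probed users of $R$ by color. Each group lies within one probe, so its members request the same random interval. Different groups request independent intervals.

Giving each member of a group its own independent random interval cannot decrease the expected profit. Indeed, by (4) the profit is a concave function of the vector that counts the copies of each interval. If $\mathbf e_1,\dots,\mathbf e_g$ are the unit vectors of $g$ independent random intervals, then $\mathbf e_1+\dots+\mathbf e_g$ is the average of $g\mathbf e_1,\dots,g\mathbf e_g$, and Jensen's inequality applies. After doing this for every group, Lemma 5 bounds the conditional expected profit by $\Psi(q)/h$.

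Degenerate experiments earn nothing. By Lemma 4, a heavy probe or a clash occurs with probability at most $h\beta/L+h^2L^2\eta$. Since $\Psi$ is nonnegative and concave,

$$W(R)\le\frac{C(\beta m)}m+\frac3H+\sqrt{\frac\beta h}+\frac{h\beta}L+h^2L^2\eta .$$

Put $c=C'(m)>0$. Given $\epsilon>0$, choose $H$, $L$, $1/\eta$ and $|\mathcal X|$ sufficiently large, in that order. Then $W(R^*)\ge1-\epsilon$ for a YES input, whereas for a NO input

$$W(R)\le C(\beta m)/m+\epsilon\qquad\text{whenever }\beta\le1+1/c.\tag{9}$$

For (a), set the budget to $k$. Then $\beta\le1$, and (9) gives $\mathrm{OPT}\le\alpha_m+\epsilon$. It suffices to take $\epsilon$ so small that $\alpha(1-\epsilon)>\alpha_m+\epsilon$.

For (b), keep this $\epsilon$, remove the budget, and give every user deferral profit $c/k$. Then $P(R)=P_0-c\beta$, where $P_0=c|\Sigma|^2$. By concavity, $C(\beta m)/m\le\alpha_m+c(\beta-1)$. For a NO input it follows that every $R$ satisfies

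$$P(R)+W(R)\le P_0-c+\alpha_m+\epsilon;$$

here we use (9) if $\beta\le1+1/c$, and $W(R)\le1$ otherwise. For a YES input,

$$P(R^*)+\alpha W(R^*)\ge P_0-c+\alpha(1-\epsilon).$$

These bounds differ by a positive constant, and $\mathrm{OPT}$ is at most the constant $P_0+1$. A sufficiently small $\epsilon'$ therefore preserves the gap. ∎

Theorems 2 and 3(a) also apply to the black box model. Giving every user deferral profit $\epsilon/n$ changes each objective value by at most $\epsilon$, and yields an inflation factor $\lambda=O(n)$. Thus, in both models, Theorem 1 is best possible for one machine, for unrelated machines, and for rigid inputs on any fixed number of identical machines, unless $\mathcal{NP}=\mathcal{RP}$.
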